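# Minimax deconvolution in weighted Gaussian noise when the transfer function has zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal on $\mathbb R^d$ is convolved with a known kernel and observed in stationary Gaussian noise multiplied by $\epsilon h$, where $h\in L_2$ is positive and bounded and the noise spectrum has power order. Ermakov studied this model for kernels with a positive Fourier transform. We allow any bounded transform that is nonzero almost everywhere. For regular weights with at most polynomial decay we find the limit of the minimax risk over ellipsoids and, under a regular variation condition, its sharp asymptotics. For such weights and white noise we evaluate the result for the boxcar, out-of-focus and Fresnel kernels. If $h^2(t)\sim|t|^{-\nu}$, these kernels admit uniformly consistent estimation exactly when $\nu>d+1$, and the Fresnel kernel then gives a faster rate on Sobolev balls than observation without blur. Finally, if $h^2$ has a moment of positive order, any kernel with a bounded, continuous, nonvanishing transform can be convolved with a probability density so that every $x\in L_2$ is estimated with risk at most $\delta\epsilon^2$, for a prescribed $\delta>0$.

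## 1. Introduction and main results

### 1.1. Introduction

A real function $x\in L_2(\mathbb R^d)$ is to be estimated from
$$Y(t)=(a*x)(t)+\epsilon h(t)\zeta(t),\qquad t\in\mathbb R^d. \tag{1}$$
The kernel $a$, the weight $h\in L_2$ and the spectral density $R$ of the centred stationary Gaussian noise $\zeta$ are known.

Ermakov [3, 4] investigated (1) for $d=1$. For supersmooth signals and kernels of finite smoothness, the asymptotics of the minimax risk given in [4] is
$$\epsilon^2\|h\|^2\int_{|\omega|\le\omega_\epsilon}A^{-2}(\omega)R(\omega)\,d\omega . \tag{2}$$
Here $\omega_\epsilon$ is a cut-off frequency, and the transfer function $A$, the Fourier transform of $a$, is assumed positive. Formula (2) suggests that decreasing $|A|$ makes the problem harder. It also suggests that a simple zero of $A$ rules out consistent estimation.

We show that both suggestions can fail, and we determine what replaces (2). Since $h\in L_2$, the Fourier transform of the noise is continuous in mean square. A sufficiently deep zero of $A$ exposes a value of this transform, and that value carries information about the noise at neighbouring frequencies. The gain can exceed the loss caused by the zero. It can reduce the risk to the order $\epsilon^2$ with no smoothness assumption on $x$, even when $0\le A(\omega)\le e^{-|\omega|^2}$.

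Zeros have been studied mostly in one-dimensional density deconvolution. They can slow down the rates [9], while moment conditions restore the rates of a kernel without zeros [2, 6, 7]. Periodic boxcar deconvolution is treated in [10]. These results concern orders of convergence.

The work closest to our constants is that of van Es [5], which follows Groeneboom and Jongbloed [8]. For uniform errors he combines a left and a right inversion formula and obtains an integrated variance proportional to $\int F_0(1-F_0)$, where $F_0$ is the unknown distribution function. Our functional (7) reduces to this expression when $h^2$ is the density of his observations. We prove that no estimator in model (1) does better, and we extend the constant to curved zero sets in every dimension.

Maretzke and Hohage [11] proved that Fresnel deconvolution is well posed for signals supported in a fixed compact set, because the transform of such a signal is smooth across the zeros. In our setting the support is unrestricted and the smoothness belongs to the noise. We know of no earlier result in which zeros accelerate the minimax rate. Our proofs use Pinsker's method of Gaussian priors [14] and the reproducing kernel approach to unbiased estimation due to Parzen [13].

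We write $Z(\omega)=\int e^{2\pi i\omega\cdot t}z(t)\,dt$ for the transform of $z$, $\check\chi$ for the inverse transform of $\chi$, and $\|\cdot\|$ for the $L_2$-norm. The letters $C,c$ denote positive constants. The next three conditions are in force throughout.

**A0.** $A$ is bounded and measurable, $A(-\omega)=\overline{A(\omega)}$, and $A\ne0$ almost everywhere.

**R.** $R$ is even and $R(\omega)\asymp(1+|\omega|)^{-\alpha}$ for some $\alpha\ge0$.

**H0.** $h$ is positive, bounded and square integrable.

Let $Sv$ be the product of $h$ and the function with transform $R^{1/2}V$. Observing (1) means observing
$$Y(\psi)=\langle a*x,\psi\rangle+\epsilon W(S^*\psi)$$
for all real $\psi\in L_2$, where $W$ is standard white noise. The lower bounds need one more condition.

**H1.** For some integer $k\ge\alpha/2$ and all $s\in\mathbb R^d$,
$$\|h(\cdot-s)/h(\cdot)-1\|_{C^k}\le C|s|(1+|s|)^C .$$

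H1 holds for $h^2(t)=(1+|t|^2)^{-\nu/2}$. It implies that $h$ is continuous and that $1/h$ grows at most polynomially. In this respect it is more restrictive than the conditions of [4].

### 1.2. Main results. Arbitrary kernels

Let $B$ be a positive, continuous, nondecreasing, unbounded function of $|\omega|$. Put
$$Q=\Big\{x:\int B^2|X|^2\le1\Big\},\qquad \rho_\epsilon=\inf_{x^*}\sup_{x\in Q}\mathbf E\|x^*-x\|^2,$$
where $x^*$ ranges over all estimators.

Let $\mathcal H$ be the Hilbert space of transforms $F$ of the functions $f=Sv$, with $v\in L_2$ complex and $\|F\|_{\mathcal H}=\|v\|$. Since $\|Sv\|_{L_1}\le C\|v\|$, the elements of $\mathcal H$ are continuous and $\sup|F|\le C\|F\|_{\mathcal H}$. The noise directions that a signal can imitate form the subspace
$$\mathcal D=\{F\in\mathcal H: F/A\in L_2\}.$$
Define
$$\sigma(\omega)=\sup\{|F(\omega)|:F\in\mathcal D,\ \|F\|_{\mathcal H}\le1\},\qquad g=\frac{\sigma^2}{|A|^2},\qquad G(r)=\int_{|\omega|\le r}g. \tag{3}$$
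Let $\Sigma$ be the closed set of points in no neighbourhood of which $g$ is integrable.

**Theorem 1.1.** *Assume H1. Put $\rho_0=\max_\Sigma B^{-2}$, with $\rho_0=0$ if $\Sigma=\emptyset$. Then $\rho_\epsilon\ge\rho_0$ for all $\epsilon>0$, and $\rho_\epsilon\to\rho_0$ as $\epsilon\to0$. Thus uniformly consistent estimators exist if and only if $g$ is locally integrable.*

**G.** $\Sigma=\emptyset$, $G\not\equiv0$, and there are $\kappa\in[0,\infty)$ and $\beta\in(0,\infty]$ such that, for all $u>0$,
$$G(ur)/G(r)\to u^\kappa,\qquad B(ur)/B(r)\to u^\beta\qquad(r\to\infty).$$

Finite $\beta$ corresponds to finite smoothness, and $\beta=\infty$ covers supersmooth classes. Let $\omega_\epsilon$ solve $\epsilon^2G(\omega_\epsilon)B^2(\omega_\epsilon)=1$. Put $\mathcal P=1$ if $\kappa=0$ or $\beta=\infty$. Otherwise put
$$\mathcal P=\frac{\beta}{\beta+\kappa}\,u_*^\kappa,\qquad u_*^{2\beta+\kappa}=\frac{(\beta+\kappa)(2\beta+\kappa)}{\beta\kappa}. \tag{4}$$

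**Theorem 1.2.** *Assume H1 and G. Then*
$$\rho_\epsilon=\mathcal P\,\epsilon^2G(\omega_\epsilon)(1+o(1)),\qquad\epsilon\to0, \tag{5}$$
*and a linear estimator is asymptotically minimax. If moreover $G(\infty)<\infty$, the minimax risk over all of $L_2$ equals $\epsilon^2G(\infty)$ for every $\epsilon$.*

**Remark 1.** If H1 holds and $1/A$ is locally square integrable, Lemma 2.1 below shows that $\mathcal D$ can be replaced by $\mathcal H$ in (3). Then $\sigma^2=|H|^2*R$. For white noise this is $\|h\|^2$, and we recover (2). Hence the gains described below require exact zeros of an exactly known kernel.

**Remark 2.** The estimators of [4] are convolutions. The maximal risk of $k*Y$ equals
$$\operatorname{ess\,sup}\big(|1-KA|^2B^{-2}\big)+\epsilon^2\int|K|^2\,(|H|^2*R).$$
Suppose that $1/A$ is not square integrable near $\omega_0$. If the second term is finite, then $\operatorname{ess\,sup}|1-KA|\ge1$ on every neighbourhood of $\omega_0$. So the risk is at least $B^{-2}(\omega_0)$ for all $\epsilon$. In Examples 1–3 below no convolution estimator is uniformly consistent.

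### 1.3. Main results. Oscillating kernels

We evaluate $G$ for the following kernels.

**A1.** We have
$$|A(\omega)|=A_0(|\omega|)\,|\sin\pi\varphi(|\omega|)|, \tag{6}$$
where $A_0>0$ and $\varphi$ are continuous on $[0,\infty)$, $0<\varphi(0)<1$, and $\varphi$ is smooth with $\varphi'>0$ on $(0,\infty)$. For some $a_0,\ell>0$ and $\gamma,\lambda\ge0$, as $r\to\infty$,
$$A_0(r)\sim a_0r^{-\gamma},\qquad\varphi'(r)\sim\ell r^\lambda,\qquad\varphi^{(j)}(r)=o(r^{j\lambda})\quad(j\ge2).$$

For a positive function $q$ and a vector $b\ne0$ put
$$\Lambda_q(b)=\int\frac{q_-(t)\,q_+(t)}{q_-(t)+q_+(t)}\,dt,\qquad q_-(t)=\sum_{j\le0}q(t+jb),\quad q_+(t)=\sum_{j\ge1}q(t+jb). \tag{7}$$

**Theorem 1.3.** *Assume H1, A1 and $R\equiv1$.*

*(i) If $h^2(t)\ge c(1+|t|)^{-d-1}$, then $\Sigma$ is the whole zero set of $A$.*

*(ii) Suppose that one of the following holds:*

- *$\lambda=0$ and $\int|t|h^2(t)\,dt<\infty$. In this case put $q_0=h^2$ and $\kappa_0=d+2\gamma$.*
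- *$\lambda>0$ and $h^2(t)\sim|t|^{-\nu}$ at infinity, with $\nu>d+1$. In this case put $q_0(t)=|t|^{-\nu}$ and $\kappa_0=d+2\gamma-\lambda(\nu-d)$.*

*Then $\Sigma=\emptyset$, and the constant*
$$L=4a_0^{-2}\int_{|\theta|=1}\Lambda_{q_0}(\ell\theta)\,d\theta$$
*is positive and finite. Moreover, $G(r)\sim Lr^{\kappa_0}/\kappa_0$ if $\kappa_0>0$, $G(r)\sim L\ln r$ if $\kappa_0=0$, and $0<G(\infty)<\infty$ if $\kappa_0<0$.*

Here $d\theta$ is the surface measure, or the counting measure if $d=1$. In the examples we assume H1 and $R\equiv1$.

**Example 1 (boxcar).** Let $d=1$, $A(\omega)=\sin(\pi\ell\omega)/(\pi\ell\omega)$ and $B(\omega)=\exp(B_1|\omega|^p)$ with $B_1,p>0$. If $\int|t|h^2<\infty$, then
$$\rho_\epsilon\sim\frac{8\pi^2\ell^2}{3}\,\Lambda_{h^2}(\ell)\,\epsilon^2\big(|\ln\epsilon|/B_1\big)^{3/p}.$$
If $h^2(t)=(1+t^2)^{-1}$, then $\rho_\epsilon\to B^{-2}(1/\ell)>0$.

**Example 2 (out-of-focus blur).** Let $a$ be the uniform density on a ball of diameter $\ell$. Then
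$$A(\omega)=\Gamma(d/2+1)(\pi\ell|\omega|/2)^{-d/2}J_{d/2}(\pi\ell|\omega|).$$
Write $J_{d/2}=\mathsf M\cos\vartheta$ in modulus and phase. By [12, §§10.17–10.18], $\vartheta(0+)=-\pi/2$, $\vartheta'(z)=2/(\pi z\mathsf M^2(z))$, and $z\mathsf M^2(z)\to2/\pi$ at infinity in the right half-plane. Cauchy's estimates give $\vartheta^{(j)}\to0$ on the real axis for $j\ge2$.

So A1 holds with $\varphi(r)=\frac12+\vartheta(\pi\ell r)/\pi$, modified near $r=0$, and with $\lambda=0$, $\gamma=(d+1)/2$. If $\int|t|h^2<\infty$, then $\kappa=2d+1$. For the disc,
$$G(r)\sim\frac{\pi^4\ell^3}{10}\,r^5\int_{|\theta|=1}\Lambda_{h^2}(\ell\theta)\,d\theta .$$

**Example 3 (Fresnel kernel).** Let $A(\omega)=\cos\pi|\omega|^2$, $B(\omega)=(1+|\omega|^2)^{\beta/2}$ and $h^2(t)=(1+|t|^2)^{-\nu/2}$ with $\nu>d$. Then
$$\rho_\epsilon\asymp\begin{cases}1,&\nu\le d+1,\\ \epsilon^{4\beta/(2\beta+2d-\nu)},&d+1<\nu<2d,\\ \epsilon^2|\ln\epsilon|,&\nu=2d,\ d\ge2,\\ \epsilon^2,&\nu>2d.\end{cases}$$
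Without blur, that is for $A\equiv1$, the rate is $\epsilon^{4\beta/(2\beta+d)}$. Thus, whenever the blurred problem admits uniformly consistent estimators, it has a strictly faster rate than the direct one, although $|A|\le1$.

The last theorem shows how far (2) can be improved once zeros are allowed. Its first part does not need H1.

**Theorem 1.4.** *(i) Let $\int|t|^\tau h^2(t)\,dt<\infty$ for some $\tau>0$. Let $a_*$ be a kernel whose transform satisfies A0, is continuous and has no zeros. For every $\delta>0$ there is an even probability density $m$, with $M\ge0$ and $M>0$ almost everywhere, such that the kernel $a=a_**m$ admits an unbiased linear estimator $\hat x$ with*
$$\mathbf E\|\hat x-x\|^2\le\delta\epsilon^2\qquad\text{for all }x\in L_2,\ \epsilon>0. \tag{8}$$
*If $a_*\in L_1$, one can instead require $\|a-a_*\|_{L_1}\le\delta$, with a finite constant in place of $\delta$ in (8).*

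*(ii) If H1 holds and $A$ is continuous, then $\liminf_{\epsilon\to0}\epsilon^{-2}\rho_\epsilon>0$.*

## 2. Proofs of theorems

### 2.1. Proof of lower bound in Theorem 1.1

Call $F$ Hermitian if $F(-\omega)=\overline{F(\omega)}$. The isometry $F\mapsto\overline{F(-\cdot)}$ of $\mathcal H$ preserves $\mathcal D$. Hence the closure of $\mathcal D$ has an orthonormal basis of Hermitian functions $E_j\in\mathcal D$. Each $E_j$ is the transform of $Se_j$, where the $e_j$ are real and orthonormal. Point evaluations are continuous on $\mathcal H$, so
$$g=\sum_j|E_j/A|^2. \tag{9}$$
In particular $g$ is even.

The next lemma says that $\mathcal D$ is almost isometrically stable under slowly varying cut-offs, whatever $A$ is. This is why no regularity of the kernel is needed.

**Lemma 2.1.** *Assume H1. Let $\chi\in C_c^\infty$, $r\ge1$ and $\chi_r=\chi(\cdot/r)$. Then $\chi_r\mathcal D\subset\mathcal D$ and*
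$$\|\chi_rF\|_{\mathcal H}\le\big(\sup|\chi|+C_\chi/r\big)\|F\|_{\mathcal H},\qquad F\in\mathcal H.$$

*Proof.* Write $f=hz$, so that $\|F\|_{\mathcal H}=\|z\|_R:=\|R^{-1/2}Z\|$. We have
$$\frac{\check\chi_r*f}{h}=\check\chi_r*z+\int\check\chi_r(s)\Big(\frac{h(\cdot-s)}{h}-1\Big)z(\cdot-s)\,ds .$$
The first term has norm at most $\sup|\chi|\,\|z\|_R$. The norm $\|\cdot\|_R$ is translation invariant and equivalent to the Sobolev norm of order $\alpha/2\le k$, for which multiplication by a $C^k$ function is bounded. By H1 the second term has norm at most
$$C\|z\|_R\int|\check\chi_r(s)|\,|s|(1+|s|)^Cds\le C_\chi\|z\|_R/r .$$
The inclusion now follows from the definition of $\mathcal D$. ∎

We shall use a standard two-point bound. Suppose that $a*(x_{+}-x_{-})=Sv$. Passing from $x_-$ to $x_+$ shifts $W$ by $v/\epsilon$, so the two laws of $Y$ are within total variation distance $\|v\|/\epsilon$. Since $(y-1)^2+(y+1)^2\ge2$, every estimator $s^*$ of a uniformly distributed sign $s$, based on $Y$ with $x=x_s$, satisfies
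$$\mathbf E(s^*-s)^2\ge1-\|v\|/\epsilon. \tag{10}$$

Let $\omega_0\in\Sigma$ and $\delta>0$. Take a real even $\chi\in C_c^\infty$ that equals 1 near $\omega_0$ and is supported in $|\omega|\le|\omega_0|+\delta$. By (9) the finite sums $V_n=\sum_{j\le n}\|\chi E_j/A\|^2$ tend to infinity.

For a given $n$, apply a real orthogonal transformation to $E_1,\dots,E_n$ so that the functions $\chi E_j/A$ become orthogonal in $L_2$. This does not change $V_n$. Put $\tau_n=V_n^{-1/2}/B(|\omega_0|+\delta)$ and
$$X_s=\tau_n\sum_{j\le n}s_j\,\chi E_j/A,\qquad s\in\{-1,1\}^n .$$
All these signals belong to $Q$. By Lemma 2.1, changing one sign changes $AX_s$ by at most $C\tau_n$ in $\mathcal H$. Put the uniform prior on $s$, use Bessel's inequality, and apply (10) to each sign given the others. We obtain
$$\rho_\epsilon\ge\tau_n^2V_n(1-C\tau_n/\epsilon)=B^{-2}(|\omega_0|+\delta)(1-C\tau_n/\epsilon).$$
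Letting $n\to\infty$ and then $\delta\to0$ gives $\rho_\epsilon\ge B^{-2}(\omega_0)$.

### 2.2. Proof of lower bound in Theorem 1.2

Put $\Psi_\epsilon=\epsilon^2G(\omega_\epsilon)=B^{-2}(\omega_\epsilon)$, and note that $\omega_\epsilon\to\infty$. Let $w\in C_c^\infty$ be nonnegative and radial, and let $w_\epsilon=w(\cdot/\omega_\epsilon)$. Consider the Gaussian prior
$$X=\epsilon w_\epsilon\sum_j\eta_jE_j/A, \tag{11}$$
where the $\eta_j$ are independent standard normal variables, independent of $W$. By (9) the series converges in $L_2$. Put $p_\epsilon=\mathbf P(x\notin Q)$.

**Lemma 2.2.** *As $\epsilon\to0$,*
$$\rho_\epsilon\ge(1-\sqrt{3p_\epsilon})\,(1+o(1))\,\epsilon^2\int\frac{w_\epsilon^2}{1+w_\epsilon^2}\,g .$$

*Proof.* The error $z=x-\mathbf E(x\mid Y)$ is a centred Gaussian vector independent of $Y$. We first bound the Bayes risk $b=\mathbf E\|z\|^2=\int\mathbf E|Z(\omega)|^2d\omega$.

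Let $F\in\mathcal D$, and let $w_\epsilon F$ be the transform of $Sv$. Extend $W$ linearly to complex functions and put
$$\xi=\sum_j\langle F,E_j\rangle_{\mathcal H}\,\eta_j-W(v).$$
For every real $\psi$ we have $\mathbf E\,\xi Y(\psi)=\epsilon\langle Sv,\psi\rangle-\epsilon\langle v,S^*\psi\rangle=0$. Hence $\xi$ is independent of $Y$, and
$$\mathbf E\,\xi Z(\omega)=\mathbf E\,\xi X(\omega)=\epsilon w_\epsilon(\omega)F(\omega)/A(\omega).$$
The Cauchy–Schwarz inequality gives
$$\mathbf E|Z(\omega)|^2\ge\frac{\epsilon^2w_\epsilon^2(\omega)}{|A(\omega)|^2}\cdot\frac{|F(\omega)|^2}{\|F\|_{\mathcal H}^2+\|w_\epsilon F\|_{\mathcal H}^2}. \tag{12}$$

Fix $\delta>0$. Cover the support of $w$ by finitely many sets $\{\chi_i=1\}$, where $\chi_i\in C_c^\infty$, $0\le\chi_i\le1$, and $w$ oscillates by at most $\delta$ on the support of $\chi_i$. If $\chi_i(\omega/\omega_\epsilon)=1$, substitute $F=\chi_i(\cdot/\omega_\epsilon)F_0$ in (12), where $F_0\in\mathcal D$ and $\|F_0\|_{\mathcal H}\le1$.

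By Lemma 2.1, applied to $\chi_i$ and $w\chi_i$, the last denominator in (12) is at most $1+(w_\epsilon(\omega)+\delta)^2+o(1)$, uniformly in $\omega$ and $F_0$. Take the supremum over $F_0$ and integrate. Since $\delta$ is arbitrary,
$$b\ge(1+o(1))\,\epsilon^2\int\frac{w_\epsilon^2}{1+w_\epsilon^2}\,g .$$

By Anderson's inequality [1], $\|z+y\|$ is stochastically at least as large as $\|z\|$ for each fixed $y$. Also $\min(u,T)\ge u-u^2/(4T)$ and $\mathbf E\|z\|^4\le3b^2$. Thus, for any estimator $x^*$ and any $T>0$,
$$\mathbf E\big[\|x^*-x\|^2\mathbf 1_{x\in Q}\big]\ge\mathbf E\min(\|z\|^2,T)-Tp_\epsilon\ge b-\frac{3b^2}{4T}-Tp_\epsilon .$$
The left side does not exceed the maximal risk of $x^*$ on $Q$. Optimizing in $T$ gives $\rho_\epsilon\ge b(1-\sqrt{3p_\epsilon})$. ∎

*The case $\kappa=0$ or $\beta=\infty$.* Let $0<u_1<u_2<1$. Take $0\le w\le T$, equal to $T$ on the ball of radius $u_1$ and supported in the ball of radius $u_2$. By Markov's inequality,
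$$p_\epsilon\le T^2\epsilon^2B^2(u_2\omega_\epsilon)G(\omega_\epsilon)\to T^2u_2^{2\beta}.$$
Hence
$$\liminf\rho_\epsilon/\Psi_\epsilon\ge(1-\sqrt3\,Tu_2^\beta)\,u_1^\kappa\,\frac{T^2}{1+T^2}.$$
Let $u_1\to1$ if $\beta=\infty$, and let $u_2\to0$ otherwise. Then let $T\to\infty$.

*The case $\kappa>0$, $\beta<\infty$.* By G, the image of the measure $g\,d\omega/G(\omega_\epsilon)$ under $\omega\mapsto u=|\omega|/\omega_\epsilon$ converges weakly on bounded intervals to $\mu(du)=\kappa u^{\kappa-1}du$. By monotonicity, $B(u\omega_\epsilon)/B(\omega_\epsilon)\to u^\beta$ uniformly on bounded intervals. Put $w_*^2(u)=((u_*/u)^\beta-1)_+$. From (4),
$$\int u^{2\beta}w_*^2\,d\mu=1,\qquad\int\frac{w_*^2}{1+w_*^2}\,d\mu=\mathcal P. \tag{13}$$

Take $w\le w_*$. Since $w$ is bounded and $w_*$ is not,
$$\mathbf E\|BX\|^2\to\int u^{2\beta}w^2\,d\mu<1.$$
The variance of $\|BX\|^2$ is at most $2\Delta_\epsilon\mathbf E\|BX\|^2$, where $\Delta_\epsilon$ is the norm of the covariance operator of $BX$. By (11),
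$$\Delta_\epsilon\le\frac{C}{G(\omega_\epsilon)}\sup_{F\in\mathcal D,\ \|F\|_{\mathcal H}\le1}\int_{|\omega|\le u_*\omega_\epsilon}|F/A|^2 .$$

Split the ball of radius $u_*$ into $n$ shells $U_i$ of $\mu$-measure $u_*^\kappa/n$. Choose nonnegative $\chi_i\in C_c^\infty$ with $\chi_i=1$ on $U_i$ and $\sum\chi_i\le2$. Put $F_i=\chi_i(\cdot/\omega_\epsilon)F$. By (3), $|F/A|^2\le g\|F_i\|_{\mathcal H}^2$ on $\omega_\epsilon U_i$.

The sum $\sum\|F_i\|_{\mathcal H}^2$ is the average of $\|\sum\pm F_i\|_{\mathcal H}^2$ over all choices of signs. By Lemma 2.1 it is at most $4+o(1)$. Therefore $\limsup\Delta_\epsilon\le C/n$ for every $n$, and Chebyshev's inequality gives $p_\epsilon\to0$. Apply Lemma 2.2 and let $w$ increase to $w_*$. By (13), $\liminf\rho_\epsilon/\Psi_\epsilon\ge\mathcal P$.

### 2.3. Proofs of Theorems 1.1 and 1.2. Upper bounds

The following lemma does not use H1.

**Lemma 2.3.** *Let $U=-U$ be a Borel set with $\int_Ug<\infty$. There is a linear estimator $\hat x_U$ such that, for every $x\in L_2$, almost surely*
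$$\hat X_U=\mathbf 1_U\Big(X+\epsilon\sum_jW(e_j)E_j/A\Big).$$

*Proof.* We work in real $L_2$. Let $P_Ux$ have transform $\mathbf 1_UX$, and let $T_Uv$ have transform $\mathbf 1_U\sum\langle v,e_j\rangle E_j/A$. By (9), $T_U$ is a Hilbert–Schmidt operator.

Consider the bounded operator $\mathcal L(x,v)=a*x+Sv$. If $\mathcal L(x,v)=0$, the transform $-AX$ of $Sv$ lies in $\mathcal D$, and so it equals $\sum\langle v,e_j\rangle E_j$. Thus $P_Ux+T_Uv=0$ on $\ker\mathcal L$.

Consequently, for every $\phi\in L_2$, the pair $(P_U\phi,T_U^*\phi)$ lies in $(\ker\mathcal L)^\perp$, which is the closure of the range of $\mathcal L^*$. Choose $\psi_n$ with $\mathcal L^*\psi_n$ within $2^{-n}$ of this pair. For every $x$, almost surely,
$$Y(\psi_n)\to\langle P_Ux,\phi\rangle+\epsilon W(T_U^*\phi).$$
Let $\phi$ run through an orthonormal basis, and take these limits as the coefficients of $\hat x_U$. They are almost surely square summable because $T_U$ is Hilbert–Schmidt. ∎

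Let $K$ be even, with $0\le K\le1$ and $K=0$ outside $U$. By (9), the estimator with transform $K\hat X_U$ has risk
$$\int(1-K)^2|X|^2+\epsilon^2\int K^2g. \tag{14}$$

For Theorem 1.1, take $K=\mathbf 1_U$ with $U=\{|\omega|\le r,\ \operatorname{dist}(\omega,\Sigma)\ge1/r\}$. This set is compact and disjoint from $\Sigma$, so $\int_Ug<\infty$. By (14), $\limsup\rho_\epsilon\le\sup_{\omega\notin U}B^{-2}(\omega)$. The right side tends to $\rho_0$ as $r\to\infty$.

For Theorem 1.2 with $\kappa=0$ or $\beta=\infty$, let $K$ be the indicator of $|\omega|\le u\omega_\epsilon$, where $u>1$. The maximal risk is at most $(u^{-2\beta}+u^\kappa+o(1))\Psi_\epsilon$. Let $u\to1$ if $\beta=\infty$, and let $u\to\infty$ otherwise.

In the remaining case take $K=(1-B/B(u_*\omega_\epsilon))_+$. By (14), the maximal risk divided by $\Psi_\epsilon$ is asymptotically at most
$$u_*^{-2\beta}+\int_0^{u_*}\big(1-(u/u_*)^\beta\big)^2d\mu=u_*^{-2\beta}+\frac{2\beta^2u_*^\kappa}{(\beta+\kappa)(2\beta+\kappa)}=\mathcal P .$$
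This proves (5).

If $G(\infty)<\infty$, Lemma 2.3 with $U=\mathbb R^d$ gives an unbiased estimator with constant risk $\epsilon^2G(\infty)$. By scaling, the minimax risk over $L_2$ is a constant multiple of $\epsilon^2$. By (5), with $\kappa=0$, the constant is at least $G(\infty)$.

### 2.4. Proof of Theorem 1.3

Now $\|F\|_{\mathcal H}^2=\int|f|^2/h^2$. The zeros of $A$ form the spheres $|\omega|=r_n$, where $\varphi(r_n)=n\ge1$. Away from them $g$ is locally bounded. Let $\omega$ lie at a small distance $\delta$ from a fixed sphere, so that $|A(\omega)|\asymp\delta$.

For (i), take $F=\chi((\cdot-\omega)/\delta)$, where $\chi$ is smooth, $\chi(0)=1$, and $\chi$ is supported in the ball of radius $1/2$. Then $F\in\mathcal D$ and
$$\|F\|_{\mathcal H}^2\le C\delta^d\int|\check\chi(s)|^2(1+|s|/\delta)^{d+1}ds\le C/\delta .$$
Hence $g(\omega)\ge c/\delta$, which proves (i).

We turn to (ii). Each $F\in\mathcal D$ is continuous, and $1/A$ is not square integrable near any zero. So $F$ vanishes on all the spheres. Comparing $\omega$ with the nearest zero and using the Cauchy–Schwarz inequality, we get
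$$\sigma^2(\omega)\le C\int h^2(t)\min(1,\delta^2|t|^2)\,dt.$$
We also have
$$\int_0^\infty\delta^{-2}\min(1,\delta^2|t|^2)\,d\delta=2|t|. \tag{15}$$
Since $\int|t|h^2<\infty$, it follows that $\Sigma=\emptyset$.

To find the growth of $G$ we rescale near the $n$th sphere. Fix a unit vector $\theta$. Put $\ell_n=\ell r_n^\lambda$, $\omega=r_n\theta+\xi/\ell_n$, and
$$\varphi_n(\xi)=\varphi(|\omega|)-n,\qquad c_n=r_n^{\kappa_0-d-2\gamma},\qquad q_n(t)=c_n^{-1}\ell_n^dh^2(\ell_nt),\qquad q(t)=\ell^dq_0(\ell t).$$
By A1, $\varphi_n(\xi)\to\theta\cdot\xi$ locally uniformly with all derivatives, and $\varphi_n(0)=0$. If $\lambda=0$, then $q_n=q$. In both cases $q_n\to q$ off the origin and, for a fixed large integer $N>d$ and all large $n$,
$$c(1+|t|)^{-2N}\le q_n(t)\le Cq(t),\qquad\int q(t)\min(|t|^{2N},|t|)\,dt<\infty. \tag{16}$$

Let $\mathcal D_n$ consist of the elements of $\mathcal D$ regarded as functions of $\xi$. From now on $f$ denotes the inverse transform in this variable. A change of variables gives
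$$\sigma^2\big((r_n+u/\ell_n)\theta\big)=c_ns_n^2(u),\qquad s_n(u)=\sup\Big\{|F(u\theta)|:F\in\mathcal D_n,\ \int\frac{|f|^2}{q_n}\le1\Big\}. \tag{17}$$
Put $e(t)=e^{2\pi iu\theta\cdot t}$, and let $p(t)$ be the mean of $e$ over the orbit $t+\mathbb Z\theta$ with weights $q$. Define
$$s^2(u)=\int q|e-p|^2,\qquad D(u)=u^2+\int_{|t|\ge1}q(t)\min(1,u^2|t|^2)\,dt .$$

**Lemma 2.4.** *For $|u|\le1$ we have $s_n(u)\to s(u)$. For all large $n$ we have $s_n^2(u)\le CD(u)$, uniformly in $\theta$ and $|u|\le1$.*

*Proof.* *Step 1: the uniform bound.* Let $F\in\mathcal D_n$ and $f=\sqrt{q_n}\,v$ with $\|v\|\le1$. Write $F=\Pi+F^\circ$, where $\Pi$ is a polynomial of degree less than $N$ and
$$F^\circ(\xi)=\int\Big(e^{2\pi i\xi\cdot t}-\mathbf 1_{|t|<1}\sum_{j<N}\frac{(2\pi i\xi\cdot t)^j}{j!}\Big)\sqrt{q_n(t)}\,v(t)\,dt. \tag{18}$$
By (16) and the Cauchy–Schwarz inequality, on each bounded set
$$|F^\circ(\xi)|\le C,\qquad|F^\circ(\xi)-F^\circ(\xi')|^2\le CD(|\xi-\xi'|). \tag{19}$$

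Consider the grid $\{0,\dots,N-1\}^d$ in an orthonormal basis whose first vector is $\theta$. The values of $\Pi$ on this grid, or on any sufficiently small perturbation of it, bound the coefficients of $\Pi$. Moving each point by $o(1)$ along $\theta$ places it on $\{\varphi_n\in\mathbb Z\}$, where $F=0$ and so $\Pi=-F^\circ$. Thus the coefficients of $\Pi$ are bounded.

Since $F(0)=0$, (19) gives $s_n^2(u)\le CD(u)$. The constants do not depend on $\theta$ because the phase in (6) is radial.

*Step 2: $\liminf s_n(u)\ge s(u)$.* Let $q^{(m)}=q\mathbf 1_{1/m<|t|<m}$. Let $p^{(m)}$ be the orbit mean of $e$ with weights $q^{(m)}$, taken as zero if all weights vanish. The function $f=q^{(m)}\,\overline{(e-p^{(m)})}$ is bounded, has compact support and has zero sum on every orbit. Therefore
$$F(u\theta)=\int|f|^2/q=\int q^{(m)}|e-p^{(m)}|^2 .$$
By Fatou's lemma, the lower limit of this quantity as $m\to\infty$ is at least $s^2(u)$.

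The function $z=\sum_{j\ge0}f(\cdot-j\theta)$ is bounded with compact support, and $f=z-z(\cdot-\theta)$. Hence $F(\xi)=\Phi(\xi)\sin(\pi\theta\cdot\xi)$, with $\Phi$ in the Sobolev space of order $N$. By (16), both $F(u\theta)$ and $\int|f|^2/q$ depend continuously on $\Phi$ in that space. At the cost of an arbitrarily small error we may therefore take $\Phi\in C_c^\infty$.

For large $n$ the function $F_n=\Phi\sin\pi\varphi_n$ belongs to $\mathcal D_n$, and $F_n\to F$ in $C_c^\infty$. By (16), $\int|f_n|^2/q_n\to\int|f|^2/q$. Using $F_n$ as test functions in (17) proves the claim. In particular $s(u)<\infty$, by Step 1.

*Step 3: $\limsup s_n(u)\le s(u)$.* Take nearly extremal functions $F_n$ in (17), along a subsequence that realizes the upper limit. Decompose them as in Step 1. Passing to a further subsequence, we may assume that $\Pi_n$ converges and that $v_n\to v$ weakly, with $\|v\|\le1$.

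By (16), (18) and (19), $F_n$ converges locally uniformly to a function $F$. This function vanishes on the hyperplanes $\theta\cdot\xi\in\mathbb Z$. By (18), $F$ is the transform of a distribution $f$ that equals $\sqrt q\,v$ off the origin. In particular $f$ is integrable outside every neighbourhood of the origin.

The periodization $\sum_jf(\cdot+j\theta)$ is a distribution on the cylinder $\mathbb R^d/\mathbb Z\theta$. Its Fourier transform is the restriction of $F$ to the hyperplanes. So the periodization is zero.

Let $\chi$ be smooth, with $0\le\chi\le1$, equal to 1 near the origin and supported in $|t|<\delta<1/2$. Put
$$p_\delta=\sum_j(\chi e)(\cdot+j\theta)+\Big(1-\sum_j\chi(\cdot+j\theta)\Big)p .$$
The distribution $f$ annihilates the first term, which is a test function on the cylinder. It annihilates the second term because $(1-\sum_j\chi(\cdot+j\theta))f$ is an integrable function with zero periodization, and $p$ is bounded and periodic. Since $e-p_\delta$ vanishes near the origin,
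$$|F(u\theta)|^2=\Big|\int\sqrt q\,v\,(e-p_\delta)\Big|^2\le\int q|e-p_\delta|^2 .$$
We have $|e-p_\delta|\le|e-p|$ for $|t|<1/2$, and $|e-p_\delta|\le2$ everywhere. By dominated convergence the right side tends to $s^2(u)$ as $\delta\to0$. ∎

For $t$ in the slab $\mathcal T=\{0\le\theta\cdot t<1\}$, put $y_j=q(t+j\theta)$. The formula for a weighted variance gives
$$s^2(u)=4\int_{\mathcal T}\frac{\sum_{j<k}y_jy_k\sin^2\pi(k-j)u}{\sum_jy_j}\,dt .$$
We use the identities
$$\int_{-1/2}^{1/2}\frac{\sin^2\pi mu}{\sin^2\pi u}\,du=m,\qquad\sum_{j<k}(k-j)y_jy_k=\sum_i\Big(\sum_{j\le i}y_j\Big)\Big(\sum_{k>i}y_k\Big).$$
They yield
$$\int_{-1/2}^{1/2}\frac{s^2(u)}{\sin^2\pi u}\,du=4\Lambda_q(\theta)=4\Lambda_{q_0}(\ell\theta). \tag{20}$$

Let $I_n=\{r:|\varphi(r)-n|\le1/2\}$. In the variable $u=\ell_n(r-r_n)$ this interval converges to $[-1/2,1/2]$, and on it $|\sin\pi\varphi_n(u\theta)|\ge c|u|$. By (15) and (16), $D(u)/u^2$ is integrable on $[-1,1]$.

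So Lemma 2.4 permits dominated convergence in $(u,\theta)$. It shows that $L$ is finite, and $L>0$ is clear. With (17) and (20) it gives
$$\int_{|\omega|\in I_n}g\sim L\,c_nr_n^{d-1+2\gamma}/\ell_n\sim L\int_{I_n}r^{\kappa_0-1}dr .$$
Summation over $n$ completes the proof.

### 2.5. Proof of Theorem 1.4

We may assume $\tau\le1$. On the real line let $\psi(u)=c(1/16-u^2)^{-1/4}$ for $|u|<1/4$ and $\psi(u)=0$ otherwise, normalized so that $\|\psi\|=1$. Then $\phi=\psi*\psi$ is the transform of the probability density $\check\psi^2$, and $\phi$ is supported in $[-1/2,1/2]$. The integral $\int_0^sz^{-1/4}(s-z)^{-1/4}dz$ is a constant times $s^{1/2}$. Hence, on this interval,
$$\phi^2(u)\asymp y(u):=\operatorname{dist}(u,\tfrac12+\mathbb Z).$$

Put $\Phi(\xi)=\prod_i\phi(\xi_i)$ and $\Theta(\xi)=\sum_{k\in\mathbb Z^d}\Phi(\xi-k)$. The function $\Theta$ is continuous and periodic, has nonnegative Fourier coefficients, and satisfies $\Theta(0)=1$. So it is the transform of a probability measure.

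For $k\in\mathbb Z^d\setminus\{0\}$, fix $b_k=b_{-k}>0$ with $b=\sum b_k\le1/2$. Let $N_k=N_{-k}$ be positive even integers, to be chosen later. Define
$$M_0(\xi)=(1-b)\Phi(\xi)+\sum_{k\ne0}b_k\big(\Phi(\xi)+\Phi(\xi-k)\big)\Theta(N_k\xi),\qquad M(\omega)=M_0(\omega/r).$$
The inverse transform of $2\Phi+\Phi(\cdot-k)+\Phi(\cdot+k)$ is $2\check\Phi(t)(1+\cos2\pi k\cdot t)\ge0$. Pairing $k$ with $-k$ and noting that $M_0(0)=1$, we see that $M\ge0$ is the transform of an even probability density $m$.

Let $U_k=k+[-1/2,1/2]^d$. With constants depending only on $d$,
$$M_0^2(\xi)\asymp\prod_iy(\xi_i)\ \text{ on }U_0,\qquad M_0^2(\xi)\asymp b_k^2\prod_iy(\xi_i)\,y(N_k\xi_i)\ \text{ on }U_k,\ k\ne0. \tag{21}$$
Thus $A=A_*M$ satisfies A0, and $1/A$ is not square integrable near any zero of $M$. So every $F\in\mathcal D$ vanishes at these zeros. For $\|F\|_{\mathcal H}\le1$,
$$|F(\omega)-F(\omega')|^2\le\sup R\int h^2(t)\,|e^{2\pi i(\omega-\omega')\cdot t}-1|^2dt\le C|\omega-\omega'|^\tau .$$
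It follows that
$$\sigma^2(r\xi)\le Cr^\tau\operatorname{dist}(\xi,\{M_0=0\})^\tau. \tag{22}$$

On $U_0$ the distance in (22) is at most $\min_iy(\xi_i)\le\prod_iy(\xi_i)^{1/d}$. By (21),
$$\int_{rU_0}g\le Cr^{d+\tau}\max_{rU_0}|A_*|^{-2}. \tag{23}$$

On $U_k$, $k\ne0$, the distance is at most the geometric mean of the $2d$ numbers $y(\xi_i)$ and $y(N_k\xi_i)/N_k$. With $\tau'=\tau/(2d)$ we get
$$\int_{rU_k}g\le C_{k,r}N_k^{-\tau/2}\Big(\int_{-1/2}^{1/2}\big(y(u)\,y(N_ku)\big)^{\tau'-1}du\Big)^d, \tag{24}$$
where $C_{k,r}$ does not depend on any of the integers $N_j$.

The last integral is bounded uniformly over even $N_k$. Where $y(u)\le1/(4N_k)$, we have $y(N_ku)\ge1/4$. The remaining values of $y(u)$ are covered by the intervals $[(j+\frac14)/N_k,(j+\frac54)/N_k]$, $0\le j<N_k/2$. The function $y(N_ku)^{\tau'-1}$ has integral $C/N_k$ over a period, so these values contribute at most
$$\frac C{N_k}\sum_{j<N_k/2}\Big(\frac{j+1/4}{N_k}\Big)^{\tau'-1}\le C .$$

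Choose $r$ so small that (23) is at most $\delta/2$. Then choose the $N_k$ so large that the bounds (24) sum to at most $\delta/2$. Now $\int g\le\delta$, and Lemma 2.3 with $U=\mathbb R^d$ gives (8).

Suppose that $a_*\in L_1$. The density $m$ is within $2b$ in $L_1$ of the approximate identity $r^d\check\Phi(r\,\cdot)$, whatever the $N_k$ are. Take $b$ small and $r$ large, so that $\|a-a_*\|_{L_1}\le\delta$. Then choose the $N_k$ to make (24) summable. This proves (i).

For (ii), take $\omega_0$ with $A(\omega_0)\ne0$. Take a real even $\chi\in C_c^\infty$ supported in $\{A\ne0\}$, with $\chi(\omega_0)\ne0$. Since $|H|^2*R>0$, there is a Hermitian $F\in\mathcal H$ with $F(\omega_0)\ne0$. By Lemma 2.1 we may normalize it so that $\|\chi F\|_{\mathcal H}=1/4$. For small $\epsilon$ the two signals $X_\pm=\pm\epsilon\chi F/A$ belong to $Q$. By (10),
$$\rho_\epsilon\ge\tfrac12\,\epsilon^2\|\chi F/A\|^2 .$$
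This completes the proof of Theorem 1.4.
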